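# Sharp Detection Limits for Global Quantile Testing Under Sparse Gaussian Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract:** Global quantile testing asks whether a covariate affects an outcome over an interval of quantile levels, leaving its effect on the tails unrestricted. We ask how complex the conditioning model can be. Suppose that $p$ Gaussian conditioning covariates enter through a $k$-sparse linear predictor, with $k$ known, and that the law of the tested covariates given them is known. We construct a finite-sample valid test that needs no density bounds, and in which estimating the predictor costs only $\exp\{-cn/(k\log p)\}$ when $k\log p/n$ is small. We then find the best constant in the exponent for a balanced randomized binary covariate, standard normal conditioning covariates and Gaussian shift alternatives. If $p\to\infty$, $\log k=o(\log p)$ and $k\log p=o(n)$, the minimax detectable shift lies between constant multiples of $n^{-1/2}+\exp\{-(\Gamma\pm\epsilon)n/(k\log p)\}$ for every $\epsilon>0$, where $\Gamma$ is an explicit function of the interval. In this setting, root-$n$ detection has a sharp threshold at $k\log p=2\Gamma n/\log n$.

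*Key words and phrases:* Conditional screening; Hypothesis testing; Interval quantile independence; Minimax separation; Sparsity.

## 1. Introduction

Studies of a treatment or a biomarker often target the bulk of an outcome distribution and set its extremes aside. The interval quantile independence of Zhu et al. (2018) formalizes this aim, and Cui and Peng built a group testing and screening framework on it. For an outcome $Y$, tested covariates $X$ and conditioning covariates $W\in R^p$, their conditional null hypothesis is

$$
H:\quad Q_Y(\tau\mid X,W)=Q_Y(\tau\mid W)\ \text{ a.s., for }\tau\in[a,b],\qquad 0<a<b<1. \tag{1.1}
$$

They take $Q_Y(\tau\mid W)$ to be linear in $W$ and fit it by ordinary quantile regression, which suits a short list of conditioning covariates. Their set of relevant variables, however, is defined given all remaining covariates, whose number may far exceed the sample size $n$. This raises a question. If $W$ is high dimensional and $k$ of its coefficients are nonzero, how large can $k$ be before effects of size $n^{-1/2}$ become undetectable under (1.1)?

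Existing work on high-dimensional quantile regression covers much smaller values of $k$ than we shall reach. Belloni et al. (2019) developed inference based on orthogonal scores, and Sun and Xia (2025) studied minimax inference at a given level. Bradic and Kolar (2017) and Jacobson et al. (2026) gave tests over a continuum of levels. These methods allow unknown designs and more general hypotheses than ours, but they rely on regular conditional densities and strong sparsity. For example, the conditions of Jacobson et al. (2026) require $k^2\log p=O(n^{c})$ for some $c<1$.

Knowing the design helps in related problems. In mean regression it reduces the optimal length of a confidence interval from $n^{-1/2}+k\log p/n$ to $n^{-1/2}$ (Cai and Guo, 2017). For conditional independence, which is untestable in general (Shah and Peters, 2020), it yields exact tests with no model for the outcome (Candès et al., 2018). Neither result applies to (1.1), under which $X$ may change both tails of $Y$ in a way that depends on $W$.

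In this work, we show that the interval hypothesis has a rate of its own. Under (1.1), the conditional distributions for different values of $X$ agree on a band around the true regression hyperplane. An error in the fitted hyperplane is harmless until it leaves the band, and for Gaussian $W$ this is exponentially rare. Theorem 1 turns this observation into a finite-sample procedure that certifies its own accuracy. Theorem 2 shows, for a randomized binary covariate and standard normal $W$, that these rare exits are a real obstruction for every test, and it determines their exponent exactly. In that setting, root-$n$ detection remains possible up to $k\log p$ of order $n/\log n$, and no further. To our knowledge, neither the exponential rate nor the threshold has appeared before.

Several of our tools are established ones. Quantile residuals summed over classes of sets come from lack-of-fit testing (He and Zhu, 2003). Our refinement step combines the Gaussian identity used by Brillinger (1982) with soft thresholding (Donoho et al., 1992). The lower bound uses the truncated second moment method of sparse detection (Ingster et al., 2010), with truncation over subsets as in Butucea and Ingster (2013) and matched marginals as in Reeves et al. (2019). The new ingredients are the certificate for the band and the least favorable null distributions.

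## 2. The Proposed Conditional Testing Framework

### 2.1 Formulation of the test statistic

Let $X_1,\ldots,X_L$ be groups of covariates, and let $H_l$ denote (1.1) with $X=X_l$. We observe $n$ independent copies of $(Y,X_1,\ldots,X_L,W)$. Fix a level $\alpha\in(0,1/2)$, let $p\ge2$ and $1\le k\le p$, and write

$$\lambda=k\log p/n .$$

We use three conditions.

**(C1)** $W\sim N(0,\Sigma)$, where $\Sigma$ need not be known.

**(C2)** The distribution function of $Y$ given $(X_l,W)$ is continuous and strictly increasing for each $l$. Moreover, $Q_Y(\tau\mid W)=q(\tau)+W^{\mathsf T}\theta$ for $\tau\in[a,b]$, where $q$ and $\theta$ are unknown, $\|\theta\|_0\le k$, and $k$ is known.

**(C3)** For each $l$, there is a known score $g_l(X_l,W)\in[-1,1]$ with $E(g_l\mid W)=0$.

Condition (C3) can be met whenever the law of $X_l$ given $W$ is known. A slope free of $\tau$ is no restriction when $\Sigma$ is nonsingular, since hyperplanes with different slopes would cross with positive probability.

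Call $\mathcal B=[q(a),q(b)]$ the *band*, and define

$$D_l(y,W)=E\{g_l\,I(Y\le y+W^{\mathsf T}\theta)\mid W\}.$$

Under $H_l$, $D_l(y,W)=0$ for all $y\in\mathcal B$. We measure the signal of group $l$ by the largest $\delta_l\ge0$ such that either $D_l\ge\delta_l$ on $\mathcal B$ a.s., or $D_l\le-\delta_l$ on $\mathcal B$ a.s. We set $\delta_l=0$ if there is no such number. The size of the effect may thus vary with the quantile level.

Split the sample into disjoint parts $\mathcal I_1$ and $\mathcal I_2$ of sizes $n_1$ and $n_2$. For a slope $\vartheta$ and an intercept $m$, define

$$T_l(\vartheta,m)=n_2^{-1}\sum_{i\in\mathcal I_2}g_l(X_{l,i},W_i)\,I(Y_i\le m+W_i^{\mathsf T}\vartheta).$$

Its mean is $E\,D_l\{m+W^{\mathsf T}(\vartheta-\theta),W\}$. We call $(\vartheta,m,B)$ a *certificate* if, for a new draw of $W$,

$$\mathrm{pr}\{m+W^{\mathsf T}(\vartheta-\theta)\notin\mathcal B\}\le B. \tag{2.1}$$

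Since $|D_l|\le1$, a certificate gives

$$|ET_l|\le B\ \text{ under }H_l,\qquad |ET_l|\ge\delta_l-2B\ \text{ in general.} \tag{2.2}$$

### 2.2 The proposed testing procedure

Let $\mathcal H$ consist of the sets $\{w:w^{\mathsf T}v+c>0\}$ with $\|v\|_0\le2k$ and $c\in R$, together with their complements. The procedure is as follows.

**(1.a)** With $C_0$ the absolute constant from the proof of Lemma S1, set
$$\nu=C_0(k\log p/n_1)^{1/2}+\{2\log(4/\alpha)/n_1\}^{1/2},\qquad \eta=16\nu,\qquad N=\lfloor (b-a)/(4\eta)-1/2\rfloor .$$
Let $\tau_j=(a+b)/2+2j\eta$ for $|j|\le N$.

**(1.b)** Find $\tilde\theta$ with $\|\tilde\theta\|_0\le k$, and $\tilde q_{-N},\ldots,\tilde q_N$, such that
$$\Big|n_1^{-1}\sum_{i\in\mathcal I_1}\{I(Y_i\le\tilde q_j+W_i^{\mathsf T}\tilde\theta)-\tau_j\}I(W_i\in A)\Big|\le\nu\quad\text{for all }|j|\le N,\ A\in\mathcal H .$$
If $N<2$ or there is no solution, stop and retain no group.

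**(1.c)** Set $(\vartheta,m,B)=(\tilde\theta,\tilde q_0,e^{-N^2/2})$.

**(1.d)** Reject $H_l$, and retain group $l$, if $|T_l(\vartheta,m)|>B+t$, where $t=\{2\log(4L/\alpha)/n_2\}^{1/2}$.

Step (1.b) asks one slope to fit $2N+1$ levels at once. This forces each of $2N+1$ consecutive pieces of the band to be at least as long as the standard deviation of $W^{\mathsf T}(\tilde\theta-\theta)$. The value $\tilde q_0$ is then at least $N$ standard deviations from either edge, whatever the shape of $q$.

**Theorem 1.** *Suppose that (C1)–(C3) hold and $n_1=n_2=\lfloor n/2\rfloor\ge1$. There is an event of probability at least $1-\alpha$ on which no true $H_l$ is rejected. There is also a constant $c=c(a,b,\alpha)>0$ such that, if $\lambda\le c$, every group with $\delta_l>3e^{-c/\lambda}+2t$ is retained on the same event.*

The proof is in Section S1. The theorem gives conditional sure screening with familywise error control. It needs no bound on a density, a moment or the size of $\theta$.

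**Remark 1.** By Lemma S1, $(\tilde\theta,\tilde q_j,e^{-(N-|j|)^2/2})$ is a certificate for every $|j|\le N$ on the same event. A Bonferroni combination over $j$ therefore remains valid, and it can be used to look for effects that change sign.

## 3. Detection Limits in Ultra-high Dimensional Setting

### 3.1 The minimax separation

Now let $L=1$, let $X$ be Bernoulli$(1/2)$ and independent of $W\sim N(0,I_p)$, and take $g=2X-1$. Let $\mathcal N_k$ be the class of laws with this design that satisfy (C2) and (1.1). Let $\mathcal A_k(\rho)$ consist of the laws

$$Y=\mu+\beta X+W^{\mathsf T}\theta+\sigma Z,\qquad \|\theta\|_0\le k,\quad \sigma>0,\quad |\beta|\ge\rho\sigma, \tag{3.1}$$

where $Z\sim N(0,1)$ is independent of $(X,W)$. Define $\rho^*$ as the infimum of all $\rho$ for which some test has size at most $\alpha$ over $\mathcal N_k$ and power at least $1-\alpha$ over $\mathcal A_k(\rho)$.

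Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and put $z_\tau=\Phi^{-1}(\tau)$. Define

$$d=\frac{z_b-z_a}{2},\qquad J=\int_{z_a}^{z_b}z^2\phi(z)\,dz+\frac{\phi(z_a)^2}{a}+\frac{\phi(z_b)^2}{1-b},\qquad \Gamma=\frac{d^2J}{4}.$$

Here $d$ is the half-width of the Gaussian band, and $J$ is the Fisher information for location in a normal observation censored at $z_a$ and $z_b$.

**Theorem 2.** *In the setting above, suppose that $p\to\infty$ and $\log k=o(\log p)$. For each $\epsilon\in(0,\Gamma)$, there are positive constants $c$, $C$ and $\lambda_0$, depending only on $(a,b,\alpha,\epsilon)$, such that eventually*

*(i) $\rho^*\ge\max\big[\,cn^{-1/2},\ \exp\{-(\Gamma+\epsilon)/\min(\lambda,\lambda_0)\}\big]$;*

*(ii) if $\lambda\to0$, then $\rho^*\le Cn^{-1/2}+\exp\{-(\Gamma-\epsilon)/\lambda\}$.*

The proofs are in Sections S2 and S3. The constant has a simple reading. A sparse slope of squared length up to $r^2\approx2\lambda/J$ can escape notice. Such a slope moves the center of the band past an edge with probability about $\exp\{-d^2/(2r^2)\}=\exp(-\Gamma/\lambda)$. On that event, an effect confined to the tails can imitate a shift at the center.

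The following is an immediate consequence of Theorem 2.

**Corollary 1** (Sharp sparsity threshold). *Under the assumptions of Theorem 2, with $n\to\infty$, we have $\rho^*\to0$ if and only if $k\log p=o(n)$. If $(k\log p)(\log n)/n\to u\in[0,\infty)$, then*

$$\rho^*\asymp n^{-1/2}\ \text{ for }u<2\Gamma,\qquad \rho^*=n^{-\Gamma/u+o(1)}\ \text{ for }u\ge2\Gamma .$$

The assumption $\log k=o(\log p)$ holds in the regime $\log p=n^{c}$, $k<n$, considered by Cui and Peng. There the threshold is $k=2\Gamma n^{1-c}/\log n$.

**Remark 2.** The lower bound is proved at the single alternative $Y=\beta X+Z$. Against this alternative, a two-sample permutation test of conditional independence detects shifts of order $n^{-1/2}$ for any $p$. The exponential term is therefore caused by leaving the tails free under the null.

### 3.2 A procedure attaining the exponent

Fix a small $\epsilon_0>0$. Take $n_1=n_2=\lfloor\epsilon_0n\rfloor$, and let $\mathcal I_3$ contain the other $n_3$ observations. Choose a smooth $\psi$ whose derivative has compact support in $(z_a,z_b)$, with

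$$E\psi(Z)^2=1,\qquad \kappa:=E\psi'(Z)\ge(1-\epsilon_0)J^{1/2}.$$

To see that $\psi$ exists, let $\psi^*(z)$ equal $z$ on $[z_a,z_b]$, $-\phi(z_a)/a$ below it, and $\phi(z_b)/(1-b)$ above it. Then $E\psi^*(Z)^2=EZ\psi^*(Z)=J$. Approximate $\psi^*/J^{1/2}$ in $L^2(\phi)$ and use $E\psi'(Z)=EZ\psi(Z)$.

After steps (1.a) and (1.b), proceed as follows.

**(2.a)** Set $\tilde\sigma=(\tilde q_N-\tilde q_{-N})/(2d)$ and $\tilde\mu=\tilde q_N-\tilde\sigma z_b$. For $i\in\mathcal I_3$, compute $R_i=(Y_i-\tilde\mu-W_i^{\mathsf T}\tilde\theta)/\tilde\sigma$.

**(2.b)** Check that $\tilde\sigma>0$ and that the averages of $\psi'(R_i)$ and $\psi(R_i)^2$ are within $\lambda^{1/4}$ of $\kappa$ and $1$, respectively. If the check fails, finish with (1.c) and (1.d).

**(2.c)** Otherwise, put $S=n_3^{-1}\sum_{i\in\mathcal I_3}\psi(R_i)W_i$ and $t_p=(1+\epsilon_0)(2\log p/n_3)^{1/2}$. Obtain $\hat\theta$ by soft thresholding each coordinate of $\tilde\theta+\tilde\sigma S/\kappa$ at $\tilde\sigma t_p/\kappa$.

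**(2.d)** Apply (1.d) with
$$\vartheta=\hat\theta,\qquad m=\frac{\tilde q_N+\tilde q_{-N}}2,\qquad B=\exp\Big\{-\frac{d^2\kappa^2}{2(1+\epsilon_0)^2kt_p^2}\Big\}.$$

Although $\psi$ is tuned to Gaussian errors, the check in (2.b) keeps the test valid over all of $\mathcal N_k$ in large samples.

## 4. Numerical Illustration

Table 1 evaluates the constants from their formulas. The information $J$ varies little, so the threshold is driven mainly by the width of the band. Replacing the interval $[0.2,0.8]$ used by Cui and Peng with $[0.1,0.9]$ multiplies the admissible sparsity by about $2.5$.

**Table 1:** Constants in Theorem 2 and Corollary 1.

| $[a,b]$ | $d$ | $J$ | $\Gamma$ | $2\Gamma$ |
|---|---|---|---|---|
| $[0.40,0.60]$ | 0.253 | 0.751 | 0.012 | 0.024 |
| $[0.25,0.75]$ | 0.674 | 0.879 | 0.100 | 0.200 |
| $[0.20,0.80]$ | 0.842 | 0.913 | 0.162 | 0.323 |
| $[0.10,0.90]$ | 1.282 | 0.966 | 0.397 | 0.793 |
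| $[0.05,0.95]$ | 1.645 | 0.986 | 0.667 | 1.334 |

## 5. Remarks

Zheng et al. (2015) advocated working over an interval of levels because it stabilizes variable selection. Our results identify a second benefit: under a known design with Gaussian conditioning covariates, the interval protects a test against error in the conditioning model, to a degree that can be computed exactly.

The results describe what is statistically possible. Step (1.b) is a combinatorial search, its constants are conservative, and it uses a known bound $k$. We do not treat non-Gaussian conditioning covariates or confidence intervals for a nonzero effect. It remains open whether a polynomial-time test that is valid over $\mathcal N_k$ can attain the exponent $\Gamma$.

## Supplementary Material

Constants $c$ and $C$ may change from line to line. They depend only on $a$, $b$, $\alpha$ and the fixed tuning quantities.

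### S1. Proof of Theorem 1

Let $\mathcal B_j=[q(\tau_j-\eta),q(\tau_j+\eta)]$ for $|j|\le N$. By the choice of $N$, these are consecutive subintervals of $\mathcal B$.

**Lemma S1.** *Suppose that (C1) and (C2) hold and $N\ge2$. With probability at least $1-\alpha/4$, step (1.b) has a solution, and every solution satisfies*

$$\tilde q_j\in\mathcal B_j,\qquad \mathrm{length}(\mathcal B_j)\ge r:=\|\Sigma^{1/2}(\tilde\theta-\theta)\|_2\qquad(|j|\le N).$$

*Proof.* Consider the sets $\{(y,w):y\le m+w^{\mathsf T}\vartheta,\ w\in A\}$ with $\|\vartheta\|_0\le k$ and $A\in\mathcal H$. Counting supports and applying Sauer's lemma shows that they pick out at most $2p^{3k}(M+1)^{3k+2}$ subsets of any $M$ points. Their VC dimension, like that of $\mathcal H$, is thus at most an absolute multiple of $k\log p$.

For a class of VC dimension $V$, the expected uniform deviation of empirical from true probabilities is at most an absolute multiple of $(V/n_1)^{1/2}$ (Vershynin, 2018, Theorem 8.3.23). This determines $C_0$. By the bounded differences inequality, with probability at least $1-\alpha/4$, every average of the form in (1.b) is within $\nu$ of its expectation. We work on this event.

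The choice $\tilde\theta=\theta$, $\tilde q_j=q(\tau_j)$ makes all these expectations zero, so it is a solution. For any solution, the expectations are at most $2\nu$ in absolute value. Put $V_j=\tilde q_j+W^{\mathsf T}(\tilde\theta-\theta)$, and take for $A$ the set $\{V_j>q(\tau_j)\}$ and its complement. Writing $F(\cdot\mid W)$ for the distribution function of $Y-W^{\mathsf T}\theta$ given $W$, we obtain

$$E|F(V_j\mid W)-\tau_j|\le4\nu=\eta/4 .$$

The integrand is at least $\eta$ when $V_j\notin\mathcal B_j$, so $\mathrm{pr}(V_j\in\mathcal B_j)\ge3/4$. Since $V_j\sim N(\tilde q_j,r^2)$, the interval $\mathcal B_j$ contains the median $\tilde q_j$ and has length at least $(3/4)(2\pi)^{1/2}r\ge r$. ∎

If $N<2$, nothing is rejected. Otherwise, on the event of Lemma S1, $\tilde q_j$ is at distance at least $(N-|j|)r$ from each end of $\mathcal B$. Since $2\Phi(-x)\le e^{-x^2/2}$ for $x\ge0$, the triples in (1.c) and Remark 1 are certificates.

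Given $\mathcal I_1$, Hoeffding's inequality shows that $\max_l|T_l-ET_l|\le t$ with probability at least $1-\alpha/2$. On both events, (2.2) implies that no true $H_l$ is rejected and that every group with $\delta_l>3B+2t$ is retained. Finally, $N\ge2$ and $B\le e^{-c/\lambda}$ when $\lambda\le c$, for $c$ small enough. ∎

### S2. Proof of Theorem 2(ii)

All limits in this section are uniform over the laws with the design of Section 3.1 that satisfy (C2). These include $\mathcal N_k$ and the laws (3.1).

**Lemma S2.** *If $p\to\infty$ and $\lambda\to0$, the triple used by the procedure of Section 3.2 is a certificate with probability at least $1-\alpha/4-o(1)$.*

*Proof.* Condition on $\mathcal I_1$, within the event of Lemma S1. The triple in (1.c) is a certificate, so only (2.d) needs attention. Lemma S1 gives $[\tilde q_{-N},\tilde q_N]\subset\mathcal B$, $\tilde\sigma>0$, and $\tilde q_N-\tilde q_{-N}\ge(2N-1)\|\tilde\theta-\theta\|_2$. Put

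$$e=(Y-\tilde\mu-W^{\mathsf T}\theta)/\tilde\sigma,\qquad v=(\theta-\tilde\theta)/\tilde\sigma .$$

Then $R=e+W^{\mathsf T}v$ and $\|v\|_2\le2d/(2N-1)\le C\lambda^{1/2}$. Moreover, $\mathrm{pr}(e\le y\mid W)$ does not depend on $W$ for $y\in[z_a,z_b]$.

If $E\psi'(R)$ or $E\psi(R)^2$ is farther than $2\lambda^{1/4}$ from its target, Chebyshev's inequality shows that the check fails with probability tending to one. We may therefore assume that $E\psi'(R)=\kappa+o(1)$ and $E\psi(R)^2=1+o(1)$.

*The mean of $S$.* Let $\epsilon_\psi$ be the distance from the support of $\psi'$ to $\{z_a,z_b\}$. For $h\in\{\psi,\psi',\psi^2\}$, define $\bar h(x)=Eh(e+x)$. We have

$$E\{h(R)\mid W\}=h(\infty)-\int\mathrm{pr}(e\le y-W^{\mathsf T}v\mid W)\,h'(y)\,dy ,$$

and the right side equals $\bar h(W^{\mathsf T}v)$ when $|W^{\mathsf T}v|\le\epsilon_\psi$. Hence

$$\big|E\{h(R)\mid W\}-\bar h(W^{\mathsf T}v)\big|\le C\,I(|W^{\mathsf T}v|>\epsilon_\psi). \tag{S.1}$$

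The right side of (S.1) has $L^2$ norm at most $Ce^{-c/\lambda}$. Gaussian integration by parts gives $E\{\bar\psi(W^{\mathsf T}v)W\}=E\{\bar\psi'(W^{\mathsf T}v)\}v$, and (S.1) with $h=\psi'$ shows that the scalar factor is $\kappa+o(1)$. Bessel's inequality gives $\|E(UW)\|_2\le(EU^2)^{1/2}$ for any random variable $U$. Applying it to the difference in (S.1) with $h=\psi$, we get

$$\|ES-\kappa v\|_2=o(\lambda^{1/2}). \tag{S.2}$$

*The fluctuations of $S$.* For $h=\psi^2$, (S.1) and the Lipschitz continuity of $\bar h$ give $|E\{h(R)\mid W\}-\bar h(0)|\le C|W^{\mathsf T}v|$. Thus each coordinate $W^{(j)}$ of $W$ satisfies $E\{\psi(R)W^{(j)}\}^2=1+o(1)$, uniformly in $j$. Since $\psi$ is bounded and $t_p\to0$, Bernstein's inequality yields

$$\mathrm{pr}(\|S-ES\|_\infty>t_p)\le2p\exp[-n_3t_p^2/\{2+o(1)\}]\to0 .$$

The sum of $(S_j-ES_j)^2$ over the support of $\theta$ has mean $O(k/n)=o(\lambda)$.

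*Thresholding.* By (S.2),

$$\tilde\theta/\tilde\sigma+S/\kappa=\theta/\tilde\sigma+(S-ES)/\kappa+\Delta,\qquad \|\Delta\|_2=o(\lambda^{1/2}).$$

Suppose that $\|S-ES\|_\infty\le t_p$. Off the support of $\theta$, we have $|\hat\theta_j|/\tilde\sigma\le|\Delta_j|$. On the support, $|\hat\theta_j-\theta_j|/\tilde\sigma\le(t_p+|S_j-ES_j|)/\kappa+|\Delta_j|$. Since $kt_p^2\asymp\lambda$, with probability tending to one,

$$\|\hat\theta-\theta\|_2\le(1+\epsilon_0)\tilde\sigma k^{1/2}t_p/\kappa .$$

The intercept in (2.d) is at distance at least $\tilde\sigma d$ from each end of $\mathcal B$. The Gaussian tail bound now gives (2.1). ∎

The certificate does not use $\mathcal I_2$. As in Section S1, with probability at least $1-3\alpha/4-o(1)$, the test accepts if $H$ holds and rejects if the signal $\delta$ exceeds $3B+2t$. In particular, its size is eventually at most $\alpha$.

Under (3.1),

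$$D(y,W)=\tfrac12\big[\Phi\{(y-\mu-\beta)/\sigma\}-\Phi\{(y-\mu)/\sigma\}\big].$$

For $y\in\mathcal B$, the two values of $\Phi$ have their average in $[a,b]$. The interval between their arguments therefore meets $[z_a,z_b]$, and so $\delta\ge c\min(|\beta|/\sigma,1)$.

If $|\beta|/\sigma>\lambda$, both possible values of $B$ are at most $e^{-c/\lambda}=o(\delta)$. Then $\delta>3B+2t$ as soon as $|\beta|/\sigma\ge Cn^{-1/2}$.

If $|\beta|/\sigma\le\lambda$, Lemma S1 places $\tilde q_N$ in $[q(b-4\eta),q(b)]$ and $\tilde q_{-N}$ in $[q(a),q(a+4\eta)]$. It follows that $\tilde\sigma/\sigma=1+O(\lambda^{1/2})$, $(\tilde\mu-\mu)/\sigma=O(\lambda^{1/2})$ and $E|R-Z|=O(\lambda^{1/2})$. The check passes with probability tending to one, and then

$$B\le\exp\Big\{-\frac{(1-\epsilon_0)^2(1-2\epsilon_0)}{(1+\epsilon_0)^4}\,\frac{\Gamma}{\lambda}\Big\}.$$

For $\epsilon_0$ small, this is $o\{e^{-(\Gamma-\epsilon)/\lambda}\}$. In both cases, the power is eventually at least $1-\alpha$ whenever $|\beta|/\sigma\ge Cn^{-1/2}+e^{-(\Gamma-\epsilon)/\lambda}$. ∎

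### S3. Proof of Theorem 2(i)

Write $\phi_s$ and $\Phi_s$ for the $N(0,s^2)$ density and distribution function. Let $\mathcal T_\varrho$ be the Gaussian noise operator, $\mathcal T_\varrho h(z)=Eh\{\varrho z+(1-\varrho^2)^{1/2}Z\}$. It multiplies the $j$th orthonormal Hermite polynomial $h_j$ by $\varrho^j$. We use the hypercontractive inequality $\|\mathcal T_{1/\sqrt2}\,h\|_3\le\|h\|_2$ (Nelson, 1973), which implies $\|h_j\|_3\le2^{j/2}$.

We first construct null distributions that average exactly to a Gaussian shift.

**Lemma S3.** *For each $\epsilon>0$, there is an $r_0>0$ with the following property. Let $0<r\le r_0$, $s=(1-r^2)^{1/2}$ and $\beta=\exp\{-(d+4\epsilon)^2/(2r^2)\}$. There are positive densities $f(\cdot\mid x,u)$, for $x\in\{0,1\}$ and $u\in R$, such that:*

*(a) the $\tau$th quantile of $f(\cdot\mid x,u)$ is $u+sz_\tau$ for all $\tau\in[a,b]$;*

*(b) $Ef(y\mid x,rZ)=\phi(y-\beta x)$ for all $x$ and $y$;*

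*(c) if $Y_0$ and $Z$ are standard normal, $Y_0,Z,X$ are independent, and $Y=\beta X+Y_0$, then $\xi=f(Y\mid X,rZ)/\phi(Y_0)-1$ satisfies $E\xi^2+6E|\xi|^3\le(J+\epsilon)r^2$.*

*Proof.* We add two corrections to $\phi_s(y-u-\beta x)$. The first moves the effect of $x$ out of the band. The second removes information about $u$ from the tails.

*First correction.* Let $z_*=(z_a+z_b)/2$. Choose a smooth $\zeta$ that equals one for $|e-z_*|\le d+\epsilon/2$ and vanishes for $|e-z_*|\ge d+\epsilon$. Choose a smooth nonzero $\chi\ge0$, symmetric about $z_*$ and supported in $d+2\epsilon\le|e-z_*|\le d+3\epsilon$. With $*$ denoting convolution, set

$$G(e)=\zeta(e)\{\Phi_s(e-\beta)-\Phi_s(e)\},\qquad M=\frac{\phi_r*G}{\phi_r*\chi},\qquad \Xi(y,u)=M(y)\chi(y-u)-G(y-u).$$

Then $E\,\Xi(y,rZ)=0$ for every $y$, and $|G|+|G'|\le C\beta$.

Let $e'$ be in the support of $G$, and let $e$ be in the part of the support of $\chi$ on the same side of $z_*$ as $y$. Expanding the squares about $z_*$ gives

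$$(y-e)^2-(y-e')^2\le(d+3\epsilon)^2-2\epsilon|y-z_*| .$$

Integrating the resulting bound on $\phi_r(y-e')/\phi_r(y-e)$, we find

$$\frac{|\phi_r*G|+|\phi_r*G'|}{\phi_r*\chi}(y)\le C\beta\exp\Big\{\frac{(d+3\epsilon)^2-2\epsilon|y-z_*|}{2r^2}\Big\}.$$

Also, $|(\phi_r*\chi)'(y)|\le r^{-2}(|y-z_*|+d+3\epsilon)(\phi_r*\chi)(y)$. Therefore $|M|+|M'|\le C\beta r^{-2}\exp\{(d+3\epsilon)^2/(2r^2)\}\le Cr^2$, and

$$|\partial_y\Xi(y,u)|\le Cr^2\,I(|y-u|\le C). \tag{S.3}$$

*Second correction.* For $\epsilon_1\in(0,1)$, consider the intervals $(z_a-1/\epsilon_1,\,z_a-\epsilon_1)$ and $(z_b+\epsilon_1,\,z_b+1/\epsilon_1)$. If $y$ lies in one of them, say $\mathcal K$, put $\omega(y)=E(Z\mid Z\in\mathcal K)-y$. Otherwise put $\omega(y)=0$. Then $\omega\phi$ integrates to zero over each interval, and $E\{Z+\omega(Z)\}^2\to J$ as $\epsilon_1\to0$. Fix $\epsilon_1$ so that this expectation is at most $J+\epsilon/2$. For a small $\epsilon_2\le\epsilon_1/2$, define

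$$f(y\mid x,u)=\phi_s(y-u-\beta x)+x\,\partial_y\Xi(y,u)+u\,I(|u|\le\epsilon_2)\,\omega(y)\phi(y). \tag{S.4}$$

*Verification.* Both corrections integrate to zero in $y$ and are supported where $|y-u|$ is bounded. The first term is bounded below there. Hence $f$ is a positive density when $\epsilon_2$ and $r$ are small.

Suppose that $y-u\in[sz_a,sz_b]$ and $r$ is small. The last term of (S.4) integrates to zero over $(-\infty,y]$, and $\Xi(y,u)=\Phi_s(y-u)-\Phi_s(y-u-\beta)$. The distribution function at $y$ is thus $\Phi_s(y-u)$ for both values of $x$, which proves (a).

At $u=rZ$, the first term of (S.4) has mean $\phi(y-\beta x)$. The second has mean zero by construction, and the third has mean zero because it is odd in $u$. This proves (b).

For (c), divide each term by $\phi(Y_0)$. By Mehler's formula, the first becomes

$$\sum_{j\ge0}r^jh_j(Y_0)h_j(Z)=1+rY_0Z+O(r^2)\quad\text{in }L^3 .$$

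The second is $O(r^2)$ in $L^3$ by (S.3), because $E\int_{|y-rZ|\le C}\phi(y-\beta)^{-2}dy$ is bounded for $r\le1/2$. The third, divided by $r$, tends to $Z\omega(Y_0)$ in $L^3$ by dominated convergence. Hence $\xi/r\to Z\{Y_0+\omega(Y_0)\}$ in $L^3$ as $r\to0$, and (c) follows. ∎

Next we show that the index $u$ can be hidden among the coordinates of $W$. Let $P_*$ be the law (3.1) with $\mu=0$, $\theta=0$, $\sigma=1$ and the $\beta$ of Lemma S3. For $S\subset\{1,\ldots,p\}$ with $|S|=k$, let $P_S$ be the law under which $Y$ has conditional density $f(\cdot\mid X,\ rk^{-1/2}\sum_{j\in S}W^{(j)})$. By Lemma S3(a), $P_S\in\mathcal N_k$.

**Lemma S4.** *Let $V=E\xi^2+6E|\xi|^3$. Suppose that $p\to\infty$, $\log k=o(\log p)$, and $nV\le2(1-\epsilon)k\log p$ for a fixed $\epsilon\in(0,1)$. Then some mixture of the laws $P_S^n$ has total variation distance $o(1)$ from $P_*^n$.*

*Proof.* Form $k$ disjoint blocks of $\lfloor p/k\rfloor$ coordinates, and draw $S$ by choosing one coordinate uniformly from each block. Let $\Lambda_S=dP_S^n/dP_*^n$. For $K\subset S$, let $\Lambda_K$ be the conditional expectation of $\Lambda_S$ under $P_*^n$, given all the $(Y_i,X_i)$ and the coordinates of the $W_i$ in $K$. It depends on $S$ only through $K$, and $\Lambda_\emptyset=1$ by Lemma S3(b).

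If $|K|=j\ge1$, then $\Lambda_K$ is a product of $n$ independent copies of $1+\xi_K$. Here $\xi_K$ is obtained by applying $\mathcal T_{\sqrt{j/k}}$ to $\xi$ in the variable $Z$. Since $\xi$ has mean zero in $Z$ for each $(Y,X)$,

$$E\xi_K^2\le(j/k)E\xi^2,\qquad E|\xi_K|^3\le(2j/k)^{3/2}E|\xi|^3\le3(j/k)E|\xi|^3 .$$

For $j\le k/2$, the third moment bound follows by writing $\mathcal T_{\sqrt{j/k}}=\mathcal T_{1/\sqrt2}\mathcal T_{\sqrt{2j/k}}$ and applying hypercontractivity for each $(Y,X)$. For $j>k/2$, it follows from Jensen's inequality.

For $\gamma\in(0,1)$ and $x\ge-1$,

$$(1+x)^{1+\gamma}\le1+(1+\gamma)x+\tfrac12\gamma(1+\gamma)x^2+\gamma|x|^3 .$$

For $x\ge0$, this holds because the third derivative is negative. For $x<0$, the binomial terms of order three and higher are nonnegative and sum to $\gamma(1-\gamma)/2$ at $x=-1$. Consequently,

$$E_*\Lambda_K^{1+\gamma}\le\exp\{\tfrac12\gamma(1+\gamma)(j/k)nV\}\le p^{\gamma(1+\gamma)(1-\epsilon)j}.$$

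Take $\gamma=\epsilon/2$. Markov's inequality gives

$$P_S^n\{\Lambda_K>p^{(1-\epsilon/4)j}\}\le p^{-\gamma(1-\epsilon/4)j}E_*\Lambda_K^{1+\gamma}\le p^{-\epsilon^2j/8}.$$

Let $\mathcal E_S$ be the event that $\Lambda_K\le p^{(1-\epsilon/4)|K|}$ for all $K\subset S$. Then $P_S^n(\mathcal E_S^c)\le\sum_{j\ge1}(kp^{-\epsilon^2/8})^j\to0$.

Now let $S'$ be an independent copy of $S$, and put $K=S\cap S'$. Under $P_*^n$, the ratios $\Lambda_S$ and $\Lambda_{S'}$ are conditionally independent given the variables that define $\Lambda_K$. Hence

$$E_*\{\Lambda_SI(\mathcal E_S)\Lambda_{S'}I(\mathcal E_{S'})\}\le E_*\big[\Lambda_K^2\,I\{\Lambda_K\le p^{(1-\epsilon/4)|K|}\}\big]\le p^{(1-\epsilon/4)|K|}.$$

The overlap $|K|$ is binomial with parameters $k$ and $1/\lfloor p/k\rfloor$. The right side therefore has mean at most $\exp(2k^2p^{-\epsilon/4})\to1$.

The average of $\Lambda_SI(\mathcal E_S)$ over $S$ thus has first and second moments tending to one, so it tends to one in $L^1(P_*^n)$. It differs from the average of $\Lambda_S$ by $o(1)$ in the same norm. ∎

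To finish, fix $\epsilon\in(0,1)$ and take

$$r^2=2(1-\epsilon)\min(\lambda,\lambda_0)/(J+\epsilon),$$

with $\lambda_0$ so small that $r\le r_0$. Lemma S3(c) then verifies the hypothesis of Lemma S4. Every test of size at most $\alpha$ over $\mathcal N_k$ has power at most $\alpha+o(1)<1-\alpha$ at $P_*\in\mathcal A_k(\beta)$. Hence, eventually,

$$\rho^*\ge\beta=\exp\Big\{-\frac{(d+4\epsilon)^2(J+\epsilon)}{4(1-\epsilon)\min(\lambda,\lambda_0)}\Big\}.$$

The constant in the exponent tends to $\Gamma$ as $\epsilon\to0$, which gives the second bound in (i).

For the first bound, compare the null law $Y=Z$ with the alternative $Y=\beta X+Z$. The Kullback–Leibler divergence between the two samples is $n\beta^2/4$, so Pinsker's inequality gives $\rho^*\ge cn^{-1/2}$. ∎
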